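# ON STATIONARY DOMAINS OF THE TORSIONAL RIGIDITY UNDER MOMENT CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A domain is stationary for the torsional rigidity under constraints on its moments up to order two if the squared gradient of its stress function agrees on the boundary with a quadratic polynomial $q$. We study this condition for bounded $C^{2,\alpha}$-domains in $\mathbb{R}^n$. If $q$ is convex, every solution is an ellipsoid, which extends Serrin's theorem. Convexity is sharp: each convex $q$ with singular Hessian that admits a solution has arbitrarily small quadratic perturbations that admit nonellipsoidal solutions. For arbitrary quadratic $q$, a solution exists only if an ellipsoidal one does. If $q$ is strictly convex, has nonzero minimum, and admits a solution, then the relative distance in measure of any domain to this solution is bounded linearly by a norm of the shape gradient, with a constant independent of the domain. For planar bars of given area and bending rigidity, we prove that the second order coercivity condition holds at the ellipse if and only if its ratio of height to width is less than $\sqrt{3+2\sqrt3}$.

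**Key words.** shape optimization, torsional rigidity, overdetermined boundary value problems, ellipsoids, optimality conditions

**AMS subject classifications.** 49Q10, 35N25, 49K20, 35B32

## 1. Introduction.

Numerical methods in shape optimization usually solve the first order necessary condition. Eppler, Harbrecht, and Schneider [7] proved that a Ritz–Galerkin method of this kind converges near a stationary domain at which the shape Hessian is coercive. Their PDE-constrained test case, taken from Banichuk and Karihaloo [1], is the maximization of the torsional rigidity of a bar with given area and bending rigidity. An ellipse satisfies the necessary condition and serves as the reference solution. Coercivity at this ellipse is left unproved in [7], and a local theory cannot tell which other stationary domains an algorithm might find.

The necessary condition of this problem states that the stress function $u$ satisfies $\|\nabla u\|^2=q$ on the boundary, where $q$ is a quadratic polynomial whose coefficients are the Lagrange multipliers. The same condition arises in any dimension when moments of order at most two are constrained. We ask: *for which quadratic polynomials does it force the domain to be an ellipsoid?*

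For constant $q$ the domain is a ball, by the theorem of Serrin [19]; see also Weinberger [21]. For nonconstant data, solutions have been obtained for positively homogeneous functions [2], near balls [11], and in a small-scale regime [6]. Further characterizations of ellipses and ellipsoids by the torsion problem are found in [12, 13, 14]. The usual comparison arguments do not seem to settle our question. Moving planes yield only reflection symmetries when the data are anisotropic. Comparison with dilated domains needs $q(s\mathbf{x})/s^2$ to be nondecreasing in $s$, which fails if $q$ has a positive minimum at the origin. This is the case that contains Serrin's theorem, and to our knowledge it has not been treated for anisotropic quadratic data.

We show that convexity of $q$ is sufficient in every dimension. We also show that the conclusion fails arbitrarily close to each degenerate convex $q$ for which the problem is solvable, including the positive constants. Ellipsoids nevertheless decide the question of existence for all quadratic data, convex or not.

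The main tool is an integral identity. For constant data, Magnanini and Poggesi [17] turned Weinberger's argument into an identity that compares $u$ with the stress function of a ball. We compare $u$ with the stress function of an ellipsoid whose axes are determined by the directional energies of $u$ itself. With this choice, the terms produced by the Hessian of $q$ are squares. For strictly convex data they also give a linear error estimate whose constant does not depend on the domain. The estimates for constant data in [3, 8, 17] involve geometric parameters of the domain.

Section 2 states the problem and collects classical tools. Section 3 contains the identity and its consequences for uniqueness, existence, global optimality, and error estimation. In section 4 we compute the shape Hessian at an ellipsoid and construct nonellipsoidal solutions. We then return to the bar and determine the exact range of coercivity, which includes the example of [7].

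## 2. Motivation and background.

### 2.1. Shape problems with moment constraints.

Let $n\ge2$ and $\alpha\in(0,1)$. By a *domain* we mean a nonempty, bounded, connected open set $\Omega\subset\mathbb{R}^n$ of class $C^{2,\alpha}$. Its boundary is $\Gamma$ and its outer normal is $\mathbf{n}$. The stress function $u\in C^{2,\alpha}(\overline\Omega)$ solves

$$-\Delta u=1\ \text{ in }\Omega,\qquad u=0\ \text{ on }\Gamma .$$

It is positive in $\Omega$, and $\|\nabla u\|=-\partial u/\partial\mathbf{n}>0$ on $\Gamma$. The torsional rigidity and the volume are

$$T(\Omega)=\int_\Omega u\,d\mathbf{x}=\int_\Omega\|\nabla u\|^2d\mathbf{x},\qquad V(\Omega)=|\Omega| .$$

For $n=2$, the problem of [1] and [7, subsection 4.2] is

$$T(\Omega)\to\max\quad\text{subject to}\quad V(\Omega)=V_0,\quad B(\Omega):=\int_\Omega x_2^2\,d\mathbf{x}=B_0,\quad\int_\Omega\mathbf{x}\,d\mathbf{x}=\mathbf{0}.\tag{2.1}$$

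The state equation in [7] has right-hand side $2$, so the rigidity and the multipliers there are four times ours.

In general, constraints on moments of order at most two lead, up to an additive constant, to a Lagrangian

$$L(\Omega)=-T(\Omega)+\int_\Omega q\,d\mathbf{x}$$

with a real polynomial $q$ of degree at most two. By Hadamard's formula (see [15]), its derivative along a field $\mathbf{U}$ is

$$\nabla L(\Omega)[\mathbf{U}]=\int_\Gamma\langle\mathbf{U},\mathbf{n}\rangle\big\{q-\|\nabla u\|^2\big\}\,d\sigma.\tag{2.2}$$

The stationary domains are therefore the solutions $\Omega$ of

$$(P_q)\qquad\qquad\|\nabla u\|^2=q\quad\text{on }\Gamma .$$

### 2.2. Classical identities and inequalities.

If $v\in C^1(\overline\Omega)\cap C^2(\Omega)$ has bounded Laplacian, Green's formula gives

$$\int_\Gamma v\,\|\nabla u\|\,d\sigma=\int_\Omega(v+u\Delta v)\,d\mathbf{x}.\tag{2.3}$$

The field $2\,\partial_iu\,\nabla u-\|\nabla u\|^2\mathbf{e}_i$ has divergence $-2\partial_iu$ and normal component $\|\nabla u\|^2n_i$ on $\Gamma$. Apply the divergence theorem to this field and to its product with $x_i$. Since $\int_\Omega x_i\partial_iu\,d\mathbf{x}=-T$, we obtain the Rellich identities

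$$\int_\Gamma\|\nabla u\|^2n_i\,d\sigma=0,\qquad\int_\Gamma\|\nabla u\|^2x_in_i\,d\sigma=T+2\int_\Omega(\partial_iu)^2d\mathbf{x}.\tag{2.4}$$

Repeated indices are never summed implicitly. We also use the inequalities of Saint-Venant and Talenti,

$$T(\Omega)\le c_nV(\Omega)^{1+2/n},\qquad\max u\le c_n'V(\Omega)^{2/n},\tag{2.5}$$

whose constants are those attained by balls. Equality in the first holds only for balls; see [4, 18, 20].

If $\Omega$ solves $(P_q)$, then (2.4) yields $\int_\Omega\nabla q\,d\mathbf{x}=\int_\Gamma q\,\mathbf{n}\,d\sigma=\mathbf{0}$. As $\nabla q$ is affine, *the barycenter of every solution is a critical point of $q$.* After a rigid motion, it thus suffices to consider

$$q(\mathbf{x})=\lambda+\langle\mathbf{A}\mathbf{x},\mathbf{x}\rangle,\qquad\mathbf{A}=\operatorname{diag}(a_1,\dots,a_n).\tag{2.6}$$

If $\Omega$ is a solution for $(\lambda,\mathbf{A})$, then $s\Omega$ is one for $(s^2\lambda,\mathbf{A})$.

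### 2.3. Ellipsoidal solutions.

Let $R>0$ and $\mathbf{M}=\operatorname{diag}(m_1,\dots,m_n)$, where $m_i>0$ and $\sum_im_i=1$. The ellipsoid

$$E(\mathbf{M},R):=\{\mathbf{x}:\langle\mathbf{M}\mathbf{x},\mathbf{x}\rangle<R^2\}$$

has the stress function $u=\frac12(R^2-\langle\mathbf{M}\mathbf{x},\mathbf{x}\rangle)$. It solves $(P_q)$ with the data (2.6) if and only if there is a $\beta\in\mathbb{R}$ such that

$$\lambda=\beta R^2,\qquad a_i=m_i(m_i-\beta),\quad i=1,\dots,n.\tag{2.7}$$

Necessity follows by evaluating $(P_q)$ at the endpoints of the axes. Conversely, (2.7) implies

$$q-\|\nabla u\|^2=2\beta u.\tag{2.8}$$

Taking $0<\beta\le\min_im_i$, we see that every ellipsoid solves $(P_q)$ for some convex $q$ with positive minimum.

## 3. Stationary domains for quadratic data.

### 3.1. An integral identity.

Let $q$ be given by (2.6). In this subsection $\Omega$ need be neither stationary nor connected. We define

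$$m_i:=\frac1T\int_\Omega(\partial_iu)^2d\mathbf{x},\qquad j_i:=\frac1T\int_\Omega x_i^2\,d\mathbf{x},\qquad 1+2\beta:=\frac1T\int_\Omega q\,d\mathbf{x}=\frac{\lambda V}{T}+\sum_ia_ij_i.\tag{3.1}$$

The $m_i$ are positive and sum to one. Hence

$$h:=u+\frac12\sum_im_ix_i^2$$

is harmonic. Expanding the square, we find

$$\frac1T\int_\Omega(\partial_ih)^2d\mathbf{x}=m_i(m_ij_i-1),\qquad\text{so that}\quad m_ij_i\ge1.\tag{3.2}$$

This is the inequality behind Nicolai's bound for the torsional rigidity; cf. [5]. For $\Omega=E(\mathbf{M},R)$, the numbers $m_i$ in (3.1) are the entries of $\mathbf{M}$, and $m_ij_i=1$.

LEMMA 3.1. *Let $\rho:=\|\nabla u\|^2-q$. Then*

$$\frac1{2T}\int_\Gamma\rho\,x_in_i\,d\sigma=m_i-a_ij_i-\beta,\qquad i=1,\dots,n,\tag{3.3}$$

*and, with the Frobenius norm of the Hessian,*

$$\int_\Omega u\,\|\nabla^2h\|^2d\mathbf{x}+\sum_i\frac{a_i}{m_i}\int_\Omega(\partial_ih)^2d\mathbf{x}=-\frac12\int_\Gamma\rho\,\frac{\partial h}{\partial\mathbf{n}}\,d\sigma.\tag{3.4}$$

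*Proof.* By (2.4) and the divergence theorem,

$$\int_\Gamma\|\nabla u\|^2x_in_i\,d\sigma=T(1+2m_i),\qquad\int_\Gamma q\,x_in_i\,d\sigma=T(1+2\beta+2a_ij_i).$$

Subtraction gives (3.3).

Since $\int_\Omega u\,\partial_i^2u\,d\mathbf{x}=-m_iT$, we have

$$D:=\frac1T\int_\Omega u\,\|\nabla^2h\|^2d\mathbf{x}=\frac1T\int_\Omega u\,\|\nabla^2u\|^2d\mathbf{x}-\sum_im_i^2 .$$

Moreover, $\Delta\rho=2\|\nabla^2u\|^2-2\sum_ia_i$ and $\int_\Omega\rho\,d\mathbf{x}=-2\beta T$. Thus (2.3) with $v=\rho$ becomes

$$\frac1{2T}\int_\Gamma\rho\,\|\nabla u\|\,d\sigma=D+\sum_im_i^2-\beta-\sum_ia_i .$$

On $\Gamma$ we have $-\partial h/\partial\mathbf{n}=\|\nabla u\|-\sum_im_ix_in_i$. Subtracting the equations (3.3), weighted by $m_i$, therefore leaves

$$-\frac1{2T}\int_\Gamma\rho\,\frac{\partial h}{\partial\mathbf{n}}\,d\sigma=D+\sum_ia_i(m_ij_i-1).$$

In view of (3.2), this is (3.4). ∎

### 3.2. Uniqueness for convex data.

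If all $a_i\ge0$, every term on the left of (3.4) is nonnegative. This leads to the main result.

THEOREM 3.2. *Let $q$ be a convex polynomial of degree at most two. Then every domain that solves $(P_q)$ is an ellipsoid.*

*More precisely, for $q$ as in (2.6) with all $a_i\ge0$, solutions exist exactly in the following cases:*

(a) *$\lambda>0$ and $\sum_i\sqrt{a_i}<1$. The solution is unique up to translations in $\ker\mathbf{A}$.*

(b) *$\lambda=0$, all $a_i>0$, and $\sum_i\sqrt{a_i}=1$. The solution is unique up to dilations.*

(c) *$\lambda<0$, all $a_i>0$, and $\sum_i\sqrt{a_i}>1$. The solution is unique.*

*Proof.* Let $\Omega$ be a solution. We may assume (2.6). The barycenter of $\Omega$ lies in $\ker\mathbf{A}$, so we can move it to the origin without changing $q$.

Since $\rho=0$ on $\Gamma$, identity (3.4) gives $\nabla^2h=0$. Hence $\nabla h$ is constant, and it vanishes because $\int_\Omega\partial_ih\,d\mathbf{x}=m_i\int_\Omega x_i\,d\mathbf{x}=0$. Therefore $u=\frac12(R^2-\langle\mathbf{M}\mathbf{x},\mathbf{x}\rangle)$ for some $R>0$. It follows that $\Omega\subset E(\mathbf{M},R)$ and $\Gamma\subset\partial E(\mathbf{M},R)$, that is, $\Omega=E(\mathbf{M},R)$.

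It remains to solve (2.7). The only possible positive root is

$$m_i(\beta)=\tfrac12\Big(\beta+\sqrt{\beta^2+4a_i}\Big),\tag{3.5}$$

and $\beta$ has the sign of $\lambda$. On $[0,\infty)$, the sum $\sum_im_i(\beta)$ increases strictly from $\sum_i\sqrt{a_i}$ to infinity. For $\beta\le0$, positivity of $m_i$ requires $a_i>0$. The sum then increases strictly on $(-\infty,0]$ from $0$ to $\sum_i\sqrt{a_i}$. The condition $\sum_im_i=1$ now gives the three cases and determines $\beta$ and $\mathbf{M}$. Finally, $R^2=\lambda/\beta$ if $\lambda\neq0$, while $R$ is arbitrary if $\lambda=0$. ∎

The case $\mathbf{A}=0$ is Serrin's theorem for the torsion problem. Convex data arise whenever second moments $\int_\Omega\langle\mathbf{x},\mathbf{e}\rangle^2d\mathbf{x}$ are bounded from above, since the associated multipliers are then nonnegative.

### 3.3. Existence for arbitrary data.

Without convexity there can be further solutions, as section 4 will show. Solvability, however, remains an algebraic question.

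THEOREM 3.3. *Let $q$ be any polynomial of degree at most two. If some domain solves $(P_q)$, then some ellipsoid does. For the data (2.6), this happens if and only if (2.7) has a solution with $R>0$, all $m_i>0$, and $\sum_im_i=1$.*

*Proof.* Let $\Omega$ be a solution for the data (2.6). By Theorem 3.2, we may assume that $a_n=\min_ia_i<0$. From (3.3) and (3.1) we get

$$m_i-\beta=a_ij_i,\qquad\lambda V/T=(n+2)\beta .$$

In particular, $\beta>m_n>0$ and $\lambda>0$.

By (3.2), the number $m_i(m_i-\beta)=a_im_ij_i$ is at least $a_i$ if $a_i\ge0$, and at most $a_i$ if $a_i<0$. In both cases the equation $z(z-\beta)=a_i$ has a smallest positive root, and this root does not exceed $m_i$. Let $s_0$ be this root for $i=n$.

For $s>0$, put $b(s):=s-a_n/s\ge2\sqrt{|a_n|}$. Each equation $z(z-b(s))=a_i$ has a smallest positive root $z_i(s)$, which is continuous in $s$. Since $b(s_0)=\beta$, the function $s+\sum_{i<n}z_i(s)$ is at most $\sum_im_i=1$ at $s_0$. It tends to infinity with $s$, so it equals one at some $s\ge s_0$. For this $s$, the matrix $\operatorname{diag}(z_1(s),\dots,z_{n-1}(s),s)$ satisfies (2.7) with $b(s)$ in place of $\beta$ and $R^2=\lambda/b(s)$. The converse was shown in subsection 2.3. ∎

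### 3.4. Global optimality.

The ellipsoids of case (a) solve the associated optimization problem globally.

THEOREM 3.4. *Let $\Omega^\star=E(\mathbf{M}^\star,R)$ be the solution in case (a) of Theorem 3.2. If a domain $\Omega$ satisfies*

$$V(\Omega)\le V(\Omega^\star),\qquad\int_\Omega\langle\mathbf{A}\mathbf{x},\mathbf{x}\rangle\,d\mathbf{x}\le\int_{\Omega^\star}\langle\mathbf{A}\mathbf{x},\mathbf{x}\rangle\,d\mathbf{x},$$

*then $T(\Omega)\le T(\Omega^\star)$. Equality holds only for translates of $\Omega^\star$ along $\ker\mathbf{A}$.*

*Proof.* Let $g:=(m_1\cdots m_n)^{1/n}$ with $m_i$ from (3.1). The volume preserving substitution $y_i=\sqrt{m_i/g}\,x_i$ transforms $u$ into a function $w\in H_0^1(\widetilde\Omega)$ with $\int w=T$ and $\int\|\nabla w\|^2=ngT$. Since $(\int w)^2\le T(\widetilde\Omega)\int\|\nabla w\|^2$, estimate (2.5) gives

$$T(\Omega)\le ng\,T(\widetilde\Omega)\le ng\,c_nV(\Omega)^{1+2/n}.\tag{3.6}$$

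For $\Omega^\star$, both inequalities are equalities.

Suppose that $T(\Omega)\ge T(\Omega^\star)$. Then (3.6) and the volume constraint imply $\sum_i\log m_i\ge\sum_i\log m_i^\star$. Likewise, (3.2) and the moment constraint imply $\sum_ia_i/m_i\le\sum_ia_i/m_i^\star$. With $\beta^\star=\lambda/R^2>0$, the strictly convex function

$$\Phi(m):=\sum_i\Big(\frac{a_i}{m_i}-\beta^\star\log m_i\Big)$$

thus satisfies $\Phi(m)\le\Phi(m^\star)$. By (2.7), all its partial derivatives at $m^\star$ equal $-1$. Hence $m^\star$ is its unique minimizer subject to $\sum_im_i=1$, and $m=m^\star$.

It follows that equality holds in (3.6) and that $V(\Omega)=V(\Omega^\star)$. So $\widetilde\Omega$ is a ball and $\Omega$ is a translate of $\Omega^\star$. The moment constraint forces the translation to lie in $\ker\mathbf{A}$. ∎

### 3.5. An a posteriori error estimate.

We measure the shape gradient (2.2) by

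$$\eta(\Omega):=\bigg(\frac1{T(\Omega)}\int_\Gamma\frac{(\|\nabla u\|^2-q)^2}{\|\nabla u\|}\,d\sigma\bigg)^{1/2}.$$

This quantity is invariant under the scaling $(\Omega,\lambda)\mapsto(s\Omega,s^2\lambda)$. To pass from (3.4) to a distance between sets, we need a lemma that avoids any Poincaré inequality on $\Omega$. We write $\mathbb{B}_R$ for the ball of radius $R$ about the origin and $\mathbb{S}$ for the unit sphere.

LEMMA 3.5. *Let $G\subset\mathbb{R}^n$ be bounded and open. Let $w$ be Lipschitz on $\mathbb{R}^n$, positive and $C^1$ in $G$, and zero outside $G$. Assume that*

$$w\le K,\qquad\int_G(1+\|\mathbf{y}\|^2)\,d\mathbf{y}\le K,\qquad\int_Gw\,d\mathbf{y}\ge1/K.$$

*Then there are a constant $C=C(n,K)$ and a radius $R\in[1/C,C]$ such that*

$$\int_{G\triangle\mathbb{B}_R}(1+\|\mathbf{y}\|^2)\,d\mathbf{y}\le C\varepsilon,\qquad\varepsilon:=\|\nabla w+\mathbf{y}\|_{L^2(G)}.$$

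*Proof.* Put $\mathbf{v}:=(\nabla w+\mathbf{y})1_G$, so that $\int(1+\|\mathbf{y}\|)\|\mathbf{v}\|\,d\mathbf{y}\le C\varepsilon$. There are three steps.

(i) *Choice of $R$.* By the assumptions, there are radii $0<s_-<s_+$, depending only on $n$ and $K$, such that the integral of $w$ over $\mathbb{B}_{s_+}\setminus\mathbb{B}_{s_-}$ is at least $1/(2K)$. Since $w\le K$, the spherical mean of $w$ is at least $1/C$ on a set of radii in $(s_-,s_+)$ of measure at least $1/C$. The tangential gradient of $w$ is bounded almost everywhere by $\|\mathbf{v}\|$. Fubini's theorem and the $L^1$-Poincaré inequality on $\mathbb{S}$ thus provide a radius $s_0\in(s_-,s_+)$, with spherical mean $\overline w\ge1/C$, such that

$$\int_{\mathbb{S}}|w(s_0\omega)-\overline w|\,d\omega\le C\varepsilon .$$

Set $R^2:=s_0^2+2\overline w$ and $R_1:=\max\{1,R,\sqrt{2nK}\}$. The function

$$\delta(\omega):=|w(s_0\omega)-\overline w|+\int_{s_0}^{2R_1}\|\mathbf{v}(s\omega)\|\,ds$$

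then satisfies $\int_{\mathbb{S}}\delta\,d\omega\le C\varepsilon$.

(ii) *Estimates along rays.* For fixed $\omega$, the function $f(s):=w(s\omega)$ satisfies

$$f'(s)=-s\,1_G(s\omega)+\langle\mathbf{v}(s\omega),\omega\rangle\quad\text{for almost all }s.\tag{3.7}$$

Let $s\in[s_0,R]$ and $s\omega\notin G$. Integrating (3.7) from $s_0$ to the first zero $s_1\in[s_0,s]$ of $f$ gives $R^2-s^2\le R^2-s_1^2\le2\delta(\omega)$. Hence the part of $\mathbb{B}_R\setminus\mathbb{B}_{s_0}$ outside $G$ has measure at most $C\varepsilon$.

Let $s<s_0$ and $s\omega\notin G$. Since $f'\le\|\mathbf{v}\|$, we have $\overline w\le\delta(\omega)+\int_s^{s_0}\|\mathbf{v}(\tau\omega)\|\,d\tau$. Integration with respect to $s^{n-1}ds\,d\omega$ gives $|\mathbb{B}_{s_0}\setminus G|\le C\varepsilon$.

Finally, $f(R)\le\delta(\omega)$. This follows by integrating (3.7) over $[s_0,R]$ if $f$ has no zero there, and by integrating $f'\le\|\mathbf{v}\|$ from a zero otherwise. As $f\ge0$, equation (3.7) implies $\int_R^{2R_1}s\,1_G(s\omega)\,ds\le2\delta(\omega)$. Altogether,

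$$|(G\triangle\mathbb{B}_R)\cap\mathbb{B}_{2R_1}|\le C\varepsilon.\tag{3.8}$$

(iii) *The far region.* Let $0\le\chi\le1$ be smooth, with $\chi=0$ on $\mathbb{B}_{R_1}$, $\chi=1$ outside $\mathbb{B}_{2R_1}$, and $\|\nabla\chi\|\le2$. Integration by parts gives

$$\int_G\chi\,\big(\|\mathbf{y}\|^2-nw\big)\,d\mathbf{y}=\int_G\chi\,\langle\mathbf{y},\mathbf{v}\rangle\,d\mathbf{y}+\int_Gw\,\langle\mathbf{y},\nabla\chi\rangle\,d\mathbf{y}.$$

By (3.8), the right-hand side is at most $C\varepsilon$. On the support of $\chi$ we have $nw\le\|\mathbf{y}\|^2/2$ and $\|\mathbf{y}\|\ge1$. Together with (3.8), this proves the claim. ∎

THEOREM 3.6. *Let $q$ be given by (2.6) with all $a_i>0$ and $\lambda\ne0$, and suppose that $(P_q)$ has a solution $\Omega^\star$. Then there is a constant $C=C(n,\mathbf{A})$ such that*

$$\frac{|\Omega\triangle\Omega^\star|}{|\Omega\cup\Omega^\star|}\le C\,\eta(\Omega)$$

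*for every nonempty bounded open set $\Omega$ of class $C^{2,\alpha}$, connected or not.*

*Proof.* By scaling, we may assume that $\Omega^\star=E(\mathbf{M}^\star,1)$, so that $\lambda=\beta^\star\neq0$. Here $\mathbf{M}^\star$ and $\beta^\star$ depend only on $\mathbf{A}$. Since the left-hand side is at most one, we may also assume that $\eta$ is small. All constants below depend only on $n$ and $\mathbf{A}$.

(i) Let $S$ denote the left-hand side of (3.4). From (2.3) and $m_i\le1$ we obtain

$$\int_\Gamma\|\nabla h\|^2\|\nabla u\|\,d\sigma=\int_\Omega\big(\|\nabla h\|^2+2u\|\nabla^2h\|^2\big)\,d\mathbf{x}\le CS;$$

this way of estimating the trace follows [8, 17]. The Cauchy–Schwarz inequality in (3.4) gives $S\le C\eta\sqrt{TS}$, that is, $S\le C\eta^2T$. By (3.2),

$$0\le m_ij_i-1=\frac1{m_iT}\int_\Omega(\partial_ih)^2d\mathbf{x}\le C\eta^2.\tag{3.9}$$

(ii) By (2.3), $\int_\Gamma x_i^2\|\nabla u\|\,d\sigma=T(j_i+2)$. Hence (3.3) yields

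$$|m_i-a_ij_i-\beta|\le\frac\eta2\sqrt{j_i+2}.\tag{3.10}$$

For an index with $m_i\ge1/n$, estimate (3.9) bounds $j_i$, and so $|\beta|\le C$. Since all $a_i$ are positive, (3.10) now gives $j_i\le C$, and thus $m_i\ge1/C$, for every $i$. Consequently,

$$m_i-\frac{a_i}{m_i}=\beta+O(\eta),\qquad\text{whereas}\qquad m_i^\star-\frac{a_i}{m_i^\star}=\beta^\star .$$

The functions $z\mapsto z-a_i/z$ have derivative at least one. The differences $m_i-m_i^\star$ sum to zero, so one of them is nonnegative and one is nonpositive. This shows first that $\beta=\beta^\star+O(\eta)$, and then that $\mathbf{M}=\mathbf{M}^\star+O(\eta)$. From (3.1) and (3.10) we get $\lambda V/T=(n+2)\beta+O(\eta)$, whence

$$V/T=n+2+O(\eta).\tag{3.11}$$

(iii) Put $\mathbf{y}=\mathbf{M}^{1/2}\mathbf{x}$, $G=\mathbf{M}^{1/2}\Omega$, and $w(\mathbf{y})=u(\mathbf{x})$, extended by zero. Then $\partial_iw+y_i=\partial_ih/\sqrt{m_i}$ in $G$. By (3.9) and (3.11),

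$$\frac1{|G|}\int_G\|\nabla w+\mathbf{y}\|^2d\mathbf{y}\le C\eta^2,\qquad\frac1{|G|}\int_G\|\mathbf{y}\|^2d\mathbf{y}=\frac TV\sum_im_ij_i=\frac n{n+2}+O(\eta).\tag{3.12}$$

Centered balls minimize the second moment for given volume, so $|G|\le C$. From $T/V\le\max u\le c_n'V^{2/n}$ and (3.11) we infer $w\le C$, $|G|\ge1/C$, and $\int w\ge1/C$.

Lemma 3.5 thus applies with $\varepsilon\le C\eta$. It shows that the mean of $\|\mathbf{y}\|^2$ over $G$ is $nR^2/(n+2)+O(\eta)$. Comparison with (3.12) gives $R=1+O(\eta)$. Therefore

$$|\Omega\triangle\Omega^\star|\le|\Omega\triangle E(\mathbf{M},R)|+|E(\mathbf{M},R)\triangle E(\mathbf{M}^\star,1)|\le C\eta .$$

Since $|\Omega^\star|$ depends only on $n$ and $\mathbf{A}$, the assertion follows. ∎

*Remark* 3.7. The linear rate is optimal, since for $\Omega=s\Omega^\star$ both sides are of order $|s-1|$ as $s\to1$. Strict convexity cannot be dropped. If $\mathbf{A}$ is singular, the union of two distant translates of a solution along $\ker\mathbf{A}$ has $\eta=0$.

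## 4. Second order analysis and nonconvex data.

### 4.1. The shape Hessian at an ellipsoid.

Let $\mathbf{M}$ be as in subsection 2.3, let $\beta\in\mathbb{R}$, and define $q$ by (2.6), (2.7) with $R=1$. For small $r\in C^{2,\alpha}(\mathbb{S})$, let $\Omega_r$ be the domain whose boundary is parametrized by

$$\boldsymbol\gamma_r(\omega)=(1+r(\omega))\,\mathbf{M}^{-1/2}\omega,\qquad\omega\in\mathbb{S}.$$

Denote its stress function by $u_r$. By (2.2), the $L^2(\mathbb{S})$-gradient of $r\mapsto\sqrt{\det\mathbf{M}}\,L(\Omega_r)$ is

$$F(r)=(1+r)^{n-1}\big(q-\|\nabla u_r\|^2\big)\circ\boldsymbol\gamma_r,\qquad F(0)=0 .$$

The map $F$ is smooth in $(\mathbf{M},\beta,r)$ with values in $C^{1,\alpha}(\mathbb{S})$. To see this, extend $\boldsymbol\gamma_r$ to a diffeomorphism on $\overline{\mathbb{B}_1}$ that is affine in $r$, pull back the state equation, and apply Schauder theory and the implicit function theorem.

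Let $\Lambda$ be the Dirichlet-to-Neumann map of the unit ball with conductivity $\mathbf{M}$. That is, $\Lambda r=\langle\mathbf{M}\omega,\nabla w\rangle$, where $\operatorname{div}(\mathbf{M}\nabla w)=0$ in $\mathbb{B}_1$ and $w=r$ on $\mathbb{S}$. It is symmetric in $L^2(\mathbb{S})$, and

$$\int_{\mathbb{S}}r\,\Lambda r\,d\omega=\min\bigg\{\int_{\mathbb{B}_1}\sum_im_i(\partial_iw)^2d\mathbf{y}:\ w|_{\mathbb{S}}=r\bigg\}.\tag{4.1}$$

We write $\mathcal{H}_k$ for the space of spherical harmonics of degree $k$.

LEMMA 4.1. *We have $F'(0)=2(\Lambda-\beta)$. This is a Fredholm operator of index zero from $C^{2,\alpha}(\mathbb{S})$ to $C^{1,\alpha}(\mathbb{S})$. Each $\mathcal{H}_k$ is invariant under $\Lambda$. The restriction of $\Lambda$ to $\mathcal{H}_k$ depends analytically on $\mathbf{M}$, and its eigenvalues are at least $k\min_im_i$.*

*Proof.* On $\partial\Omega_0$ we have $\langle\mathbf{x},\nabla u\rangle=-1$. The local shape derivative $du$ in the direction $dr$ is therefore the harmonic function with $du\circ\boldsymbol\gamma_0=dr$. Using (2.8), we find on $\partial\Omega_0$

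$$F'(0)\,dr=-2\langle\nabla u,\nabla du\rangle+2\beta\langle\mathbf{x},\nabla u\rangle\,dr=2\langle\mathbf{M}\mathbf{x},\nabla du\rangle-2\beta\,dr .$$

The substitution $\mathbf{y}=\mathbf{M}^{1/2}\mathbf{x}$ identifies $\langle\mathbf{M}\mathbf{x},\nabla du\rangle$ with $\Lambda\,dr$. The operator $\Lambda+1$ is an isomorphism by Schauder theory for the Robin problem [10, Theorem 6.31], and $\Lambda-\beta$ is a compact perturbation of it.

The map $g\mapsto\operatorname{div}\big(\mathbf{M}\nabla[(1-\|\mathbf{y}\|^2)g]\big)$ is injective, hence bijective, on the polynomials of degree at most $k-2$. Thus polynomial boundary data of degree at most $k$ have polynomial extensions $w$ of degree at most $k$, which depend analytically on $\mathbf{M}$. So $\Lambda$ preserves $\mathcal{H}_0\oplus\dots\oplus\mathcal{H}_k$ for every $k$, and by symmetry each summand. The lower bound follows from (4.1), since for unit conductivity the Dirichlet-to-Neumann map equals $k$ on $\mathcal{H}_k$. ∎

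### 4.2. Existence of nonellipsoidal solutions.

We obtain further solutions by bifurcation from long ellipsoids. A similar phenomenon is known for Kirchhoff's elliptic vortices [16]. We use the following finite dimensional case of the main theorem of [9].

LEMMA 4.2 (see [9]). *Let $I$ be a compact interval and $U$ a neighborhood of $0$ in $\mathbb{R}^d$. Let $\varphi\in C^2(I\times U)$ satisfy $\nabla_z\varphi(\beta,0)=0$ for all $\beta\in I$. Suppose that the Hessians $\nabla_z^2\varphi(\beta,0)$ at the endpoints of $I$ are invertible and have different numbers of negative eigenvalues. Then there are $\beta_l\in I$ and $z_l\neq0$ with $z_l\to0$ and $\nabla_z\varphi(\beta_l,z_l)=0$.*

Call a function on $\mathbb{S}$ *even* if it is even in each of $\omega_1,\dots,\omega_{n-1}$. Both $F$ and $\Lambda$ preserve this class. For the rest of this subsection, all spaces and operators are restricted to it.

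LEMMA 4.3. *Let $\mathbf{M}$ depend smoothly on $\beta$ in a compact interval $I$. Assume that $\Lambda-\beta$ is injective at the endpoints of $I$, with different numbers of negative eigenvalues. Assume also that it is injective on $\mathcal{H}_0\oplus\mathcal{H}_1\oplus\mathcal{H}_2$ for all $\beta\in I$. Then there are $\beta_l\in I$ and even $r_l\to0$ in $C^{2,\alpha}(\mathbb{S})$ such that $\Omega_{r_l}$ solves $(P_q)$ with the data belonging to $\beta_l$, is strictly convex, and is not an ellipsoid.*

*Proof.* Choose $N\ge2$ such that $N\min_im_i>\beta$ on $I$. Let $P$ be the $L^2$-projection onto $Z:=\mathcal{H}_0\oplus\dots\oplus\mathcal{H}_N$. By Lemma 4.1, $\Lambda-\beta$ commutes with $P$ and is an isomorphism between the kernels of $P$ in $C^{2,\alpha}(\mathbb{S})$ and $C^{1,\alpha}(\mathbb{S})$. For small $z\in Z$, the implicit function theorem gives a smooth solution $\psi(\beta,z)\in\ker P$ of

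$$(1-P)F(z+\psi)=0,$$

and $\psi=O(\|z\|^2)$ uniformly on $I$.

The function $\varphi(\beta,z):=\sqrt{\det\mathbf{M}}\,L(\Omega_{z+\psi})$ has gradient $PF(z+\psi)$. Its Hessian at $z=0$ is $2(\Lambda-\beta)|_Z$. Lemma 4.2 therefore yields zeros $r_l=z_l+\psi(\beta_l,z_l)\to0$ of $F$ with $z_l\ne0$. For large $l$, the domains $\Omega_{r_l}$ are strictly convex.

Along a subsequence, $\beta_l$ converges and $r_l/\|z_l\|$ tends to a nonzero element $v$ of the kernel of the limiting operator $\Lambda-\beta$. Suppose that infinitely many of these domains are ellipsoids. Their images under $\mathbf{M}^{1/2}$ then have the form $\{\|\mathbf{y}\|^2+g_l(\mathbf{y})<1\}$ with quadratic polynomials $g_l\to0$ that vanish at the origin. Such polynomials are determined by their restrictions to $\mathbb{S}$, and $r_l=-\frac12g_l|_{\mathbb{S}}+O(\|g_l\|^2)$. Hence $v\in\mathcal{H}_0\oplus\mathcal{H}_1\oplus\mathcal{H}_2$, contrary to the assumption. ∎

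The next theorem covers all convex data with singular Hessian for which, by Theorem 3.2, a solution exists.

THEOREM 4.4 (sharpness of the convexity assumption). *Let $q$ be given by (2.6) with $\lambda>0$, $a_1,\dots,a_{n-1}\ge0$, $a_n=0$, and $\sum_i\sqrt{a_i}<1$. Then there are arbitrarily small $\varepsilon>0$ for which the condition*

$$\|\nabla u\|^2=q-\varepsilon x_n^2\quad\text{on }\Gamma$$

*is satisfied by a strictly convex domain that is not an ellipsoid.*

*Proof.* (i) For $\beta>0$ and $i<n$, define $m_i(\beta)\ge\beta$ by (3.5), and put $m_n(\beta):=1-\sum_{i<n}m_i(\beta)$. The function $m_n$ is positive on an interval $(0,\beta_\infty)$ and tends to zero as $\beta\uparrow\beta_\infty$. By (2.7), the ellipsoid $E(\mathbf{M}(\beta),1)$ is a solution for the data

$$\beta+\langle\mathbf{A}\mathbf{x},\mathbf{x}\rangle-\varepsilon(\beta)x_n^2,\qquad\varepsilon(\beta):=m_n(\beta)\big(\beta-m_n(\beta)\big).$$

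As $\beta\uparrow\beta_\infty$, the number $\varepsilon(\beta)$ is eventually positive and tends to zero. A dilation changes the constant term from $\beta$ to $\lambda$. It thus suffices to find intervals as in Lemma 4.3 arbitrarily close to $\beta_\infty$.

(ii) Fix $k$. The zonal harmonic in $\mathcal{H}_k$ is a polynomial $g_k(\omega_n)$. Inserting $w=g_k(y_n)$ into (4.1) shows that its Rayleigh quotient is at most $C_km_n$, where $C_k$ depends only on $k$ and $n$.

Now let $r\in\mathcal{H}_k$ be orthogonal to the zonal harmonic. For $n=2$, evenness forces $r=0$. For $n\ge3$, the average of $r$ over the rotations about the $y_n$-axis vanishes. On each parallel sphere $\{\omega_n=z\}$, of radius $s=\sqrt{1-z^2}$, the function $r$ is thus even and has mean zero. It therefore contains only harmonics of degree at least two there. Hence every extension $w$ satisfies

$$\int_{\mathbb{B}_1\cap\{y_n=z\}}\sum_{i<n}(\partial_iw)^2\,d\mathbf{y}'\ge\frac2s\int_{\mathbb{S}\cap\{\omega_n=z\}}r^2\,d\sigma' .$$

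We integrate over $z$ and use $d\omega=s^{-1}d\sigma'dz$ and $m_i\ge\beta$ for $i<n$. This gives $\int_{\mathbb{S}}r\Lambda r\,d\omega\ge2\beta\int_{\mathbb{S}}r^2d\omega$.

By the min-max principle, the restriction of $\Lambda-\beta$ to $\mathcal{H}_k$ is injective and has exactly one negative eigenvalue as soon as $C_km_n<\beta$. For each $k$, this holds for all $\beta$ sufficiently close to $\beta_\infty$.

(iii) In particular, $\Lambda-\beta$ is injective on $\mathcal{H}_0\oplus\mathcal{H}_1\oplus\mathcal{H}_2$ near $\beta_\infty$. Its determinant on each $\mathcal{H}_k$ is analytic in $\beta\in(0,\beta_\infty)$ and not identically zero. So $\Lambda-\beta$ is injective for all but countably many $\beta$. Its number of negative eigenvalues is finite by Lemma 4.1, and by (ii) it tends to infinity as $\beta\uparrow\beta_\infty$. The required intervals therefore exist. ∎

### 4.3. The bar with given area and bending rigidity.

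We return to (2.1) and set

$$t:=4\pi B_0/V_0^2 .$$

The admissible ellipse $\Omega^\star$ with axes along the coordinate axes has ratio of height ($x_2$) to width ($x_1$) equal to $t$. By subsection 2.2, the multipliers of the barycenter constraints vanish at every stationary domain. Hence $q=\lambda+\mu x_2^2$, where $\lambda$ and $\mu$ are the multipliers of $V$ and $B$. For $\Omega^\star$, condition (2.7) holds with

$$\beta=m_1=\frac{t^2}{1+t^2},\qquad m_2=\frac1{1+t^2},\qquad\mu=\frac{1-t^2}{(1+t^2)^2}.\tag{4.2}$$

Let $Y$ be the space of variations $dr$ on which the derivatives of all constraints at $\Omega^\star$ vanish. Put $p:=(t-1)/(t+1)$. For $t\ge1$, the expression $k(1-p^k)/(1+p^k)$ is decreasing in $t$, and strictly increasing and unbounded in $k$. For $k\geq1$, the equation

$$k\,\frac{1-p^k}{1+p^k}=t$$

therefore has a unique root $t_k\ge1$, and these roots increase strictly to infinity. For $k=3$ it reduces to $t^4-6t^2-3=0$, so that

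$$t_3=\sqrt{3+2\sqrt3}\approx2.542 .$$

THEOREM 4.5. *The following statements hold for problem (2.1).*

(a) *Every stationary domain has $\mu\ge-1/8$. If $\mu\ge0$, then it equals $\Omega^\star$, and $t\le1$.*

(b) *If $t\le1$, then $\Omega^\star$ is the unique global maximizer. In particular, every planar domain with $4\pi B\le V^2$ satisfies*

$$T\le\frac{BV^4}{V^4+16\pi^2B^2}.$$

(c) *There is a $c_E>0$ such that*

$$\nabla^2L(\Omega^\star)[dr,dr]\ge c_E\|dr\|_{H^{1/2}}^2\quad\text{for all }dr\in Y$$

*if and only if $t<t_3$. For $t>t_3$, the ellipse is not a local maximizer.*

(d) *For each $k\ge3$, the ellipse with ratio $t_k$ is a $C^{2,\alpha}$-limit of strictly convex, nonelliptic domains, each of which is stationary for (2.1) with its own values of $V_0$ and $B_0$.*

*Proof.* (a) For $a_1=0$, the system (2.7) gives $\beta=m_1$ and $\mu=m_2(2m_2-1)\ge-1/8$. Moreover, $\mu\ge0$ is equivalent to $m_2\ge m_1$. The claims thus follow from Theorems 3.3 and 3.2.

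(b) This is Theorem 3.4, combined with $T(\Omega^\star)=m_2B_0=B_0/(1+t^2)$.

(c) After a dilation, $\Omega^\star=E(\mathbf{M},1)$. Write $\omega=(\sin\theta,\cos\theta)$. Up to nonzero factors, the derivatives of the four constraints are the integrals of $dr$ against $1$, $\cos^2\theta$, $\sin\theta$, and $\cos\theta$. They are linearly independent. The space $Y$ consists of the variations whose Fourier series contain only $\sin2\theta$ and modes of order $k\ge3$.

With $c=(m_1^{-1/2}+m_2^{-1/2})/2$, the map

$$x_2+ix_1=c\,(\zeta+p/\zeta)$$

sends $\zeta=e^{i\theta}$ to $\boldsymbol\gamma_0(\omega)$. On $|\zeta|=1$, the radial derivative in $\zeta$ equals

$$t\,x_1\partial_1+t^{-1}x_2\partial_2=\frac t{m_1}\langle\mathbf{M}\mathbf{x},\nabla\rangle .$$

The function $\zeta^k+p^k\zeta^{-k}$ is a polynomial in $x_2+ix_1$, so its real and imaginary parts are harmonic in $\Omega^\star$. Differentiating them and using $\beta=m_1$, we obtain for $k\ge1$

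$$\begin{aligned}(\Lambda-\beta)\cos k\theta&=\frac{m_1}t\Big(k\,\frac{1-p^k}{1+p^k}-t\Big)\cos k\theta,\\(\Lambda-\beta)\sin k\theta&=\frac{m_1}t\Big(k\,\frac{1+p^k}{1-p^k}-t\Big)\sin k\theta.\end{aligned}\tag{4.3}$$

Both brackets are asymptotic to $k$. By Lemma 4.1, coercivity on $Y$ is therefore equivalent to positivity of the brackets of all modes in $Y$.

For $\sin2\theta$ the bracket is $1/t>0$. Among the modes of order $k\ge3$, the smallest bracket is

$$3\,\frac{1-|p|^3}{1+|p|^3}-t=\frac{9s^2+3}{s(s^2+3)}-t,\qquad s:=\max\{t,1/t\}.$$

It is positive for $t\le1$. For $t>1$ it is positive exactly if $t^4-6t^2-3<0$, that is, if $t<t_3$. For $t>t_3$, the Hessian is negative in the direction $\cos3\theta\in Y$, so the second order necessary condition fails.

(d) Consider the family (4.2), parametrized by $\beta$. The even functions are the cosine series. By (4.3), when $t$ passes $t_k$, the eigenvalue of $\cos k\theta$ changes sign, and no other eigenvalue in the even class vanishes nearby. Lemma 4.3 applies to every sufficiently small interval about this parameter, and letting the interval shrink gives the domains. Their barycenters lie at the origin: the first coordinate vanishes by symmetry, and the second by subsection 2.2, since $\mu\ne0$. ∎

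*Remark* 4.6. The example in [7, subsection 4.2] has $V_0=\pi$ and $B_0=\sqrt2\pi/4$, so that $t=\sqrt2<t_3$. Formula (4.2) gives $4\mu=-4/9$, which is the multiplier stated there. The polar variations used in [7] differ from ours by a smooth positive factor and a smooth change of the angle, both of which preserve $H^{1/2}$. Theorem 4.5(c) thus proves the coercivity condition on which the rate $N^{-3.5}$ predicted there depends.

*Remark* 4.7. For $t>1$, and hence in that example, there is no global maximizer. By (2.5), every admissible domain has smaller rigidity than the disk of area $V_0$. On the other hand, attach two opposite thin spikes of total area $\varepsilon$, along the $x_2$-axis, to the disk of area $V_0-\varepsilon$. For small $\varepsilon$, their length can be chosen such that $B=B_0$. Since $T$ is monotone under inclusion, the rigidity of these domains tends to that of the disk as $\varepsilon\to0$.

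## 5. Concluding remarks.

For convex quadratic data, the stationary domains of the torsional rigidity are ellipsoids, and Theorem 3.2 lists all of them. Under the assumptions of Theorem 3.6, the error of any approximate $C^{2,\alpha}$-domain, such as a Ritz–Galerkin iterate, is controlled by its shape gradient. No closeness to the solution in a strong norm has to be known in advance.

For nonconvex data we have settled existence but not classification. Theorem 4.4 provides nonellipsoidal solutions along a sequence of values of $\varepsilon$, and we do not know whether they exist for all small $\varepsilon>0$. It also remains open whether the particular data of [7] admit further stationary domains. By Theorem 4.5(a), their multiplier $\mu$ would have to lie in $[-1/8,0)$.
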